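# Fair Risk Minimization under Arbitrary Unmeasured Confounding: A Complete Criterion for Identifying Causal Effects on Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal prediction under a path-specific fairness constraint is understood when the effect is identified for every predictor. We solve the problem for arbitrary graphs with hidden confounders, where the effect is typically identified for some predictors only. The main result is a necessary and sufficient criterion for the observed law to determine the mean of a given function under a node or edge intervention, or a linear combination of such means. Every square-integrable function has a unique expansion into inverse-weighted ANOVA terms, one for each set of variables. A polynomial-time graphical test labels each set safe or unsafe, and the mean is identified exactly when the unsafe terms vanish. The criterion covers discrete and continuous features and holds at every law generated by a model whose conditional densities are bounded away from zero and infinity. It can identify means involving variables that appear in no identifiable marginal or conditional interventional law. We use it to parameterize all predictors that are fair in every causal model compatible with the data, and we give the best one in closed form. Its risk can be attained from data, and no learner with vanishing unfairness has a smaller limiting risk.

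## 1 Introduction

Machine-learned predictions inform decisions about credit, employment and health care, and their users are increasingly asked to show that they are fair. Causal definitions make this demand precise by limiting the effect of a sensitive attribute on the prediction, in total or along chosen paths (Kusner et al., 2017; Nabi and Shpitser, 2018; Chiappa, 2019). Such a guarantee depends on causal assumptions, and the hardest to defend is often that no confounder has gone unmeasured.

Nabi and Benkeser (2024), building on Nabi et al. (2024), found the optimal predictor under a path-specific constraint in a graph without hidden variables. For squared error it is $\psi_0-\theta D/\sigma^2$, where $\psi_0$ is the regression function, $\theta$ its unfair effect, $D$ the gradient of the constraint and $\sigma^2$ the variance of $D$. They name unmeasured confounding as a major obstacle. Existing responses discard features (Kusner et al., 2017), bound the effect numerically (Wu et al., 2019; Duarte et al., 2024), or limit the strength of confounding (Kilbertus et al., 2019; Schröder et al., 2024). They do not determine which predictors can be shown to be exactly fair, or which of those is best.

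Classical identification theory does not settle this either. It is complete for interventional, conditional and path-specific *distributions* (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006a,b; Shpitser, 2013). A fairness constraint concerns only the mean of one function, and the analyst chooses that function. Its mean may be identified when the distribution is not. Koch and Imai (2025) answer a question of this kind for counterfactual losses under a single unconfounded treatment. To our knowledge, no characterization is available for general hidden-variable graphs.

This paper makes three contributions. *(i) Complete identification of means:* for any hidden-variable graph, we describe explicitly all functions whose means under edge interventions are identified, and all identified contrasts of such means (Theorems 4 and 5). *(ii) Optimal fair prediction:* the predictors that are fair in every compatible model are the image, under an explicit weighting operator, of a linear space read off the graph. The optimal one has a closed form (Theorem 6), and its cost can be an arbitrarily small fraction of the cost of discarding unidentified features. *(iii) Estimation and its limits:* regression on weighted features attains the optimal risk, and no asymptotically fair learner improves on it (Theorems 9 and 10).

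The closest technical work is Evans (2018). He uses an ANOVA decomposition, indexed by "parameterizing sets", to find the tangent space of a discrete hidden-variable model at the uniform law. Our unsafe sets are an interventional analogue of these sets, and Lemma 11 extends his symmetric-difference device. Our use of parities on a tree of bidirected edges comes from the counterexamples of Shpitser and Pearl (2006a). The new ingredients are the weighted expansion and a perturbation that isolates each unidentified term while keeping the observed law exactly fixed.

Section 2 defines the model and the constraint. Section 3 states the main results, and Section 4 interprets them. Section 5 treats estimation, Section 6 works out an example exactly, and Section 7 discusses limitations. Proofs are in the appendix.

## 2 Statistical learning under hidden confounding

We observe copies of $O=(S,W,Y)\sim P_0$, where $S$ is sensitive, $W$ is a vector of features and $Y$ is a square-integrable outcome. Put $Z=(S,W)$, $\psi_0(Z)=\mathbb E[Y\mid Z]$ and $R(\psi)=\mathbb E\{Y-\psi(Z)\}^2$.

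The components of $O$ form the vertex set $V$ of an acyclic directed mixed graph $\mathcal G$ in which $Y$ has no children. Bidirected edges mark possible hidden confounding. In the identification results, $S$ may be any set of finitely valued vertices and $Y$ may be absent. In the fairness results, $S$ is one binary vertex.

Each vertex $j$ has a standard Borel state space with a reference probability measure $\lambda_j$ that is not a point mass. On finite spaces $\lambda_j$ is uniform. Densities and integrals refer to products of these measures, and $\Lambda_j$ denotes integration over coordinate $j$.

The *districts* of $B\subseteq V$ are the components of the bidirected graph induced on $B$. A set with one district is *connected*. We write $H(B)$ for the vertices of $B$ with no child in $B$. We write $\mathrm{an}_B(E)$ for the vertices of $B$ with a directed path inside $B$, possibly of length zero, to $E\cap B$. For $B\subseteq W$, put $\bar B=(B\cup\mathrm{pa}(B))\cap W$.

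### 2.1 Compatible causal models

A *model* $\mathfrak m$ has finitely many independent hidden variables. Two vertices may share one only if a bidirected edge joins them. If $U_j$ collects the hidden parents of $j$, then $V_j=f_j(V_{\mathrm{pa}(j)},U_j,\epsilon_j)$, with errors independent of each other and of the hidden variables. We require $f_j(v_{\mathrm{pa}(j)},u_j,\epsilon_j)$ to have a bounded density $k_j(v_j\mid v_{\mathrm{pa}(j)},u_j)$. On finite spaces this is automatic, even for deterministic equations.

A model is *compatible* if it generates $P_0$, and *positive* if every $k_j$ is bounded away from zero. We assume throughout:

**(P)** Some positive model $\mathfrak m_0$ is compatible.

Every model is a limit of positive ones, obtained by replacing $k_j$ with $(1-\varepsilon)k_j+\varepsilon$. Let $\mathfrak M$ be the class of all compatible models. Let $\mathfrak M_\varepsilon\subseteq\mathfrak M$ contain those obtained from $\mathfrak m_0$ by adding hidden variables and changing each $k_j$ by at most $\varepsilon$ uniformly. A quantity is *identified* if it is constant on $\mathfrak M$.

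The c-factor of $B\subseteq V$ is $Q_B(v)=\mathbb E\prod_{j\in B}k_j(v_j\mid v_{\mathrm{pa}(j)},U_j)$. Thus $Q_\emptyset=1$, and $Q_V$ is the observed density $p_0$. Independence of the hidden variables and normalization of $k_h$ give

$$Q_B=\prod_{C\text{ a district of }B}Q_C,\qquad \Lambda_hQ_B=Q_{B\setminus h}\quad\text{for }h\in H(B).\tag{1}$$

The *intrinsic* sets form the smallest family that contains the districts of $V$ and, along with any $C$, the districts of $C\setminus h$ for each $h\in H(C)$. Membership can be tested in polynomial time (Tian and Pearl, 2002; Richardson et al., 2023).

**Lemma 1 (Tian and Pearl).** *If $C$ is intrinsic, then $Q_C$ is identified almost everywhere. It is obtained from $p_0$ by finitely many integrations, products and ratios.*

### 2.2 A class of certifiable constraints

An *assignment* $a$ gives a value $a_{sj}$ of $s$ to each edge $s\to j$ from $S$ into $W$. The counterfactual $W(a)$ is generated by supplying these values to the structural equations of $W$ (Shpitser and Tchetgen Tchetgen, 2016). An ordinary intervention is an assignment that does not depend on $j$.

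For $B\subseteq W$, define $q_B^a$ like $Q_B$, with each $k_j$ evaluated at the values $a_{sj}$. It is a function of $w_{\bar B}$ and satisfies (1). Conditioning on the hidden variables shows that $W(a)$ has density $q_W^a$.

As in the main text of Nabi and Benkeser (2024), let $\rho$ be a set of unfair paths that includes the direct path and has no recanting witness. Whether a path is unfair then depends only on its first edge. Let $a^1$ equal one on edges that begin unfair paths and zero elsewhere, and let $a^0\equiv0$.

**Definition 2 (Certifiable fairness).** The unfair effect on a predictor $\psi\in L^2(P_{0,Z})$ is

$$\Theta_{\mathfrak m}(\psi)=\mathbb E_{\mathfrak m}\,\psi(1,W(a^1))-\mathbb E_{\mathfrak m}\,\psi(0,W(a^0)).$$

The predictor is *certifiably fair* if $\Theta_{\mathfrak m}(\psi)=0$ for every $\mathfrak m\in\mathfrak M$.

Without bidirected edges, this is the constraint of Nabi and Benkeser. Our target $\psi_0^*$ is the certifiably fair predictor of least risk.

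## 3 Closed-form solutions for certifiably fair predictions

Let $L^2$ be the square-integrable functions of $w$ under the reference measure. It is the orthogonal sum of the ANOVA spaces (Hoeffding, 1948)

$$\mathcal H_E=\prod_{j\in E}(1-\Lambda_j)\prod_{j\in W\setminus E}\Lambda_j\,L^2,\qquad E\subseteq W.$$

A member of $\mathcal H_E$ depends only on $w_E$ and integrates to zero in each of those coordinates.

Call a connected $C\subseteq W$ *known* under $a$ if it is intrinsic and, for each $s\in S$, all edges from $s$ into $C$ carry the same value. Then $q_C^a$ is $Q_C$ evaluated at those values, so it is identified.

**Definition 3 (Cores, weights and safe sets).** Fix $a$ and $E\subseteq W$. Start with $B=W$ and $\omega=1$, and repeat:

1. Replace $B$ by $\mathrm{an}_B(E)$.
2. Let $I$ be the union of the known districts of $B$. If $I=\emptyset$, stop. Otherwise multiply $\omega$ by $q_I^a$ and replace $B$ by $B\setminus I$.

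The final $B$ is the *core* $F_E^a$, and the final $\omega$ is the *weight* $\omega_E^a$. A nonempty $E$ is *unsafe* under $a$ if

$$E\subseteq F_E^a\cup\mathrm{pa}(F_E^a),$$

and *safe* otherwise.

Cores and safety depend only on the graph and $a$, and are computed in polynomial time. The weights are identified and bounded away from zero and infinity, with $\omega_\emptyset^a=1$.

**Theorem 4 (Weighted expansion).** *Fix $a$. Every $\phi\in L^2$ has a unique expansion*

$$\phi=\sum_{E\subseteq W}\frac{\alpha_E}{\omega_E^a},\qquad\alpha_E\in\mathcal H_E,\tag{2}$$

*and the map $\sum_E\alpha_E\mapsto\phi$ is bounded with bounded inverse. In every compatible model,*

$$\mathbb E_{\mathfrak m}\,\phi(W(a))=\alpha_\emptyset+\sum_{E\text{ unsafe}}\int\alpha_E\,q^a_{F_E^a}.\tag{3}$$

The next theorem is the main result. It says that no choice of nonzero unsafe terms makes the sum in (3) identified.

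**Theorem 5 (Complete identification of means).**

*(i) The mean of $\phi(W(a))$ is identified if and only if $\alpha_E=0$ for every unsafe $E$. It then equals $\alpha_\emptyset$.*

*(ii) More generally, let $\Phi(\mathfrak m)=\sum_{i=1}^m\mathbb E_{\mathfrak m}\,\phi_i(W(a_i))$, and let $\alpha_E^i$ be the coefficients of $\phi_i$ under $a_i$. For each nonempty $E$, group the indices $i$ for which $E$ is unsafe under $a_i$. Two indices are in the same group if their cores coincide and their assignments agree on all edges into that core. Then $\Phi$ is identified if and only if*

$$\sum_{i\in\text{group}}\alpha_E^i=0\quad\text{for every nonempty }E\text{ and every group}.\tag{4}$$

*It then equals $\sum_i\alpha_\emptyset^i$.*

*(iii) If (4) fails, then $\Phi$ is nonconstant on $\mathfrak M_\varepsilon$ for every $\varepsilon>0$.*

In particular, if feature $j$ has $d_j<\infty$ states, the functions with identified mean form a space of dimension $1+\sum_{E\text{ safe}}\prod_{j\in E}(d_j-1)$. This dimension is the same at every law satisfying (P).

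We now apply the theorem to $a^1$ and $a^0$, writing $\omega_E^s$ for $\omega_E^{a^s}$. Call $E$ *shared* if it is empty, or if it is unsafe under both assignments with the same core and $a^1=0$ on all edges into that core. Let $\mathcal K\subseteq L^2\times L^2$ consist of the pairs $\alpha=(\alpha^1,\alpha^0)$ whose ANOVA components satisfy

$$\alpha_E^1=\alpha_E^0\ \text{ if $E$ is shared},\qquad \alpha_E^s=0\ \text{ if $E$ is unsafe under $a^s$ and not shared}.$$

This closed subspace does not depend on $P_0$. Define $T:L^2\times L^2\to L^2(P_{0,Z})$ by

$$(T\alpha)(s,w)=\sum_E\alpha_E^s(w)/\omega_E^s(w).$$

**Theorem 6 (Mean squared error risk).** *The operator $T$ is invertible, and the certifiably fair predictors are exactly the functions $T\alpha$ with $\alpha\in\mathcal K$. Let $\mathsf C\psi$ be the orthogonal projection of $T^{-1}\psi$ onto $\mathcal K^\perp$, and let $\mathsf C^*:\mathcal K^\perp\to L^2(P_{0,Z})$ be the adjoint. Then*

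$$\psi_0^*=\psi_0-\mathsf C^*(\mathsf C\mathsf C^*)^{-1}\mathsf C\psi_0,\qquad R(\psi_0^*)-R(\psi_0)=\big\langle\mathsf C\psi_0,(\mathsf C\mathsf C^*)^{-1}\mathsf C\psi_0\big\rangle.\tag{5}$$

Without bidirected edges, every nonempty set is safe and $\mathcal K^\perp$ is one-dimensional. Then (5) reduces to $\psi_0-\theta D/\sigma^2$, with cost $\theta^2/\sigma^2$.

**Remark 7 (The role of positivity).** Assumption (P) cannot be weakened to $p_0>0$. Take binary $X\to S\to M$ with $S\leftrightarrow M$. The probabilities $P_0(S=1,M=1\mid X=1)$ and $P_0(S=1,M=0\mid X=0)$ are lower bounds for $P(M(1)=1)$ and $P(M(1)=0)$. They can sum to one while all observed cells are positive. The law of $M(1)$ is then identified, although $\{M\}$ is unsafe.

**Remark 8 (Variants).** Suppose that the laws under interventions on sets $B_1,\dots,B_k$ are also available, at all intervention values, as in Lee et al. (2019) and Kivva et al. (2022). Add the districts of each $V\setminus B_i$ to the sets that generate the intrinsic family. Theorems 4–6 then hold with the same proofs. If the direct path is permitted, Theorem 5(ii) gives the fair class on taking $\psi(0,\cdot)$ in both terms of the contrast. The fair class never depends on the loss.

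## 4 Intuition behind the criterion

Dividing by $q_I^a$ replaces the mechanisms of $I$ by independent draws from the reference measure. This cuts the edges into $I$. Some variables then cease to be ancestors of $E$ and can be integrated out, which may reveal further known districts. When the process stops, only the mechanisms of the core remain. If a variable of $E$ is neither in the core nor a parent of it, that variable is independent noise, and averaging over it removes the term.

By Theorem 5(iii), assuming that confounding is weak does not enlarge the exactly fair class. The class is determined by where confounding may occur.

The first two examples use the two-mediator graph of Nabi and Benkeser, the complete DAG ordered as $X,S,M,L,Y$. The unfair paths are $S\to Y$ and $S\to L\to Y$, so $a^1$ is zero on $S\to M$ and one on $S\to L$.

*Confounded mediators.* Add $M\leftrightarrow L$. The district $\{M,L\}$ is known under $a^0$ but not under $a^1$. All nonempty sets are safe under $a^0$, and the unsafe sets under $a^1$ are those containing $L$. A fair predictor must therefore ignore $L$ when $S=1$, but may use it when $S=0$. For such predictors the effect is $\mathbb E[D\psi]$, with the original gradient

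$$D=\frac{2S-1}{P_0(S\mid X)}\,\frac{p_0(M\mid S=0,X)}{p_0(M\mid S,X)}.$$

Since $D$ does not involve $L$, projection gives

$$\psi_0^*=S\,\mathbb E[Y\mid S,X,M]+(1-S)\psi_0-\theta D/\sigma^2,$$

where $\theta=\mathbb E[DY]$ and $\sigma^2=\mathbb ED^2$. Confounding adds exactly $\mathbb E[S\,\mathrm{Var}(\psi_0\mid S,X,M)]$ to the cost of fairness.

*A confounded sensitive attribute.* Add $S\leftrightarrow M$ instead. The unsafe sets are $\{M\}$ and $\{X,M\}$, and both are shared. A predictor is certifiably fair exactly when

$$\mathbb E[\psi\mid S=1,X=x,M=m]-\mathbb E[\psi\mid S=0,X=x,M=m]$$

does not depend on $m$ and has mean zero over $X$. Here hidden confounding turns a marginal constraint into a family of conditional ones.

*A feature with no identifiable law.* Take the chain $X\to M\to L\to N$, together with $S\to M$, $S\to N$, $S\leftrightarrow M$ and $S\leftrightarrow N$. The interventional density is

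$$p_0(x)\,q_M^a(m\mid x)\,p_0(\ell\mid m)\,q_N^a(n\mid\ell),$$

and neither $q_M^a$ nor $q_N^a$ is identified. Every marginal or conditional law involving $N$ depends on one of these factors, so none is identifiable from the graph.

The core of $E$ is $E\cap\{M,N\}$. In particular $\{X,N\}$ is safe, because $X$ is not a parent of $N$. Indeed, for bounded $u$ and $g$ with $\mathbb Eu(X)=0$, the function

$$u(X)\,g(L,N)/p_0(L\mid M)$$

has interventional mean zero in every compatible model. The weighting exposes a dormant independence, in the sense of Shpitser and Pearl (2008).

With binary features, the identifiable margin of $X$ yields a space of identified means of dimension 2. Residuals from the identifiable conditional law of $L$ raise this to 6. There are seven safe sets, so the full dimension is 8.

## 5 Estimation of certifiably fair predictions

### 5.1 Estimation of the weights

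Split the data into two samples of size $n$. From the first, estimate the weights by $\omega_{n,E}^s$, kept above a fixed positive constant. Define $T_n$ from these estimates, and put

$$\delta_n^2=\sum_{s,E}\big\|1/\omega_{n,E}^s-1/\omega_E^s\big\|_{L^2}^2.$$

One option is to insert a density estimate $p_n$ into Lemma 1, averaging out arguments on which the true factor does not depend. Suppose $p_n$ is truncated to a compact interval in $(0,\infty)$ containing the range of $p_0$. Each operation in Lemma 1 is then Lipschitz in $L^2$, so $\delta_n\le C\|p_n-p_0\|_2$. On finite spaces this gives $\delta_n=O_P(n^{-1/2})$.

Choose a finite class $\mathcal K_n\subset\mathcal K$ whose members satisfy $\sum_{s,E}\|\alpha_E^s\|_\infty\le b_n$, where $b_n\ge1$. Let $\psi_n^*$ minimize the squared error on the second sample over $\{T_n\alpha:\alpha\in\mathcal K_n\}$. No causal effect has to be estimated.

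### 5.2 Conditions for fairness and optimal risk

**Theorem 9 (Attainability).** *For every $\alpha\in\mathcal K$, however chosen, and every compatible model with all $k_j\le K$,*

$$|\Theta_{\mathfrak m}(T_n\alpha)|\le K^{|W|}\,\|\alpha\|\,\delta_n.$$

*If $Y$ is bounded, then with probability at least $1-\tau$,*

$$R(\psi_n^*)-R(\psi_0^*)\le\min_{\alpha\in\mathcal K_n}\|T\alpha-\psi_0^*\|_{P_0}^2+Cb_n^2\Big\{\delta_n+\sqrt{\log(2|\mathcal K_n|/\tau)/n}\Big\}.$$

*The constant $C$ depends only on the bounds for $Y$, $p_0$ and the weights.*

The fairness bound does not require a correct outcome model. The space $\mathcal K$ is separable and its bounded members are dense. Hence, if $\delta_n=o_P(1)$, letting $\mathcal K_n$ grow slowly along a dense sequence makes both bounds vanish. The limiting risk cannot be improved.

**Theorem 10 (Converse).** *Fix $\varepsilon>0$. If any sequence of estimators satisfies $\Theta_{\mathfrak m}(\hat\psi_n)=o_P(1)$ for each $\mathfrak m\in\mathfrak M_\varepsilon$, then $R(\hat\psi_n)\ge R(\psi_0^*)-o_P(1)$.*

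## 6 An exact numerical study

Take the chain of Section 4, with $Y$ a child of every other vertex and all paths unfair. Let $S$ be a fair coin, and let $X,M,N$ be uniform signs, all independent. Given these, let $L=M$ with probability $(1+\kappa)/2$ and $L=-M$ otherwise, where $0<\kappa<1$. Let $Y\in\{-2,2\}$ have conditional mean $\psi_0=XN$.

Only the empty set is shared. The safe terms involving $N$ are multiples of $XN/(1+\kappa LM)$ and $XLN/(1+\kappa LM)$. The remaining safe terms and the constant are free of $N$, so they are orthogonal to these two and to $\psi_0$. Flipping the signs of $L$ and $M$ shows that the second term is orthogonal to the first and to $\psi_0$.

The first term is proportional to $XN(1-\kappa LM)$. Since $\mathbb E(1-\kappa LM)=\mathbb E(1-\kappa LM)^2=1-\kappa^2$, we obtain

$$\psi_0^*=XN(1-\kappa LM).$$

| Predictor | Certifiably fair | Excess risk over $\psi_0$ |
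|---|---|---|
| Optimum when confounding is ignored, namely $\psi_0$ | No | $0$ |
| Optimum when $N$ is discarded, namely $0$ | Yes | $1$ |
| $\psi_0^*$ | Yes | $\kappa^2$ |

As a check, take $q_M^a=1+t_1xm$ and $q_N^a=1+t_2\ell n$. The interventional means of $XN$ and $XNLM$ are $\kappa t_1t_2$ and $t_1t_2$, so the unidentified contributions cancel in $\psi_0^*$. Discarding $N$ costs $\kappa^{-2}$ times as much as is necessary.

## 7 Discussion

Under (P), the graph alone decides which terms a fair predictor may contain, and the observed law supplies their weights. There are $2^{|W|}$ terms, but any subspace of $\mathcal K$ gives fair predictors. One can therefore restrict attention to low-order interactions. Theorem 5 is not specific to fairness, and it equally decides which expected utilities and utility contrasts are identified in a hidden-variable graph.

The results assume a known graph, bounded conditional densities and a path set without recanting witnesses. They concern exact fairness and tolerances that tend to zero. A fixed positive tolerance would require sharp bounds on the unsafe terms, which we have not derived. We also make no claim that the rates in Theorem 9 are optimal.

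# APPENDIX

Appendix A collects notation. Appendix B contains the proofs.

## A Glossary of notation

| Symbol | Meaning |
|---|---|
| $\Lambda_j$, $\mathcal H_E$ | Integration over coordinate $j$; ANOVA space of $E$ |
| $H(B)$, $\bar B$ | Vertices with no child in $B$; $B$ with its parents in $W$ |
| $Q_B$, $q_B^a$ | C-factor; c-factor under assignment $a$ |
| $F_E^a$, $\omega_E^a$ | Core and weight of $E$ |
| $\mathfrak M$, $\mathfrak M_\varepsilon$ | Compatible models; those close to $\mathfrak m_0$ |
| $\mathcal K$, $T$ | Fair coefficient space; weighting operator |

## B Proofs

### B.1 Lemma 1

Call $B$ *determined* if, in every compatible model, $Q_B$ agrees almost everywhere with its value in $\mathfrak m_0$. That value is bounded away from zero. The set $V$ is determined. By (1), if $B$ is determined, so is $B\setminus h$ for $h\in H(B)$.

Let $C$ be a district of a determined set $B$. List $B$ in topological order as $j_1,j_2,\dots$, and put $B_i=\{j_1,\dots,j_i\}$. Each $B_i$ is determined. By (1), $Q_{B_i}=Q_{B_i\cap C}\,Q_{B_i\setminus C}$. Telescoping gives $Q_C=\prod_{i:\,j_i\in C}Q_{B_i}/Q_{B_{i-1}}$, so $C$ is determined. These two steps generate all intrinsic sets. ∎

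### B.2 Theorem 4

Drop the superscript $a$. Let $F_E^B$ and $\omega_E^B$ result from starting Definition 3 at $B\subseteq W$, using the c-factors of $\mathfrak m_0$. If $A=\mathrm{an}_B(E)$, then $\omega_E^B=\omega_E^A$ is a function of $w_{\bar A}$.

**The mean formula.** We show by induction on $|B|$ that, in every compatible model and for $\alpha\in\mathcal H_E$,

$$\int\alpha\,q_B/\omega_E^B=\int\alpha\,q_{F_E^B}.\tag{6}$$

Suppose $A\ne B$, and let $h$ be the topologically last vertex of $B\setminus A$. A vertex of $B$ with a child in $A$ belongs to $A$. Hence $h\in H(B)$ and $h\notin E\cup\bar A$. Integrating out $w_h$ replaces $B$ by $B\setminus h$, which has the same weight and core.

Suppose $A=B$, and let $I$ be the union of the known districts of $B$. If $I=\emptyset$, then (6) is trivial. Otherwise $q_B=q_Iq_{B\setminus I}$, and $q_I$ cancels against the weight by Lemma 1. This reduces the claim to $B\setminus I$.

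Now take $B=W$. For $E=\emptyset$, the right side of (6) is the constant $\alpha$. If $E$ is safe, choose $j\in E$ outside the core and its parents. Then $q_{F_E}$ is free of $w_j$ and $\Lambda_j\alpha=0$, so the integral vanishes. This proves (3).

**Invertibility.** Define the bounded operator $T_B\alpha=\sum_E\alpha_E/\omega_E^B$ on $L^2$. It has two properties.

(a) If $j\notin\bar B$, then $T_B$ commutes with $\Lambda_j$, because no weight depends on $w_j$.

(b) If $h\in H(B)$, then $T_B\Lambda_h=T_{B\setminus h}\Lambda_h$, because $\mathrm{an}_B(E)=\mathrm{an}_{B\setminus h}(E)$ when $h\notin E$.

We prove that $T_B$ is invertible by induction on $|B|$. The operator $T_\emptyset$ is the identity. Let $B\neq\emptyset$ and $H=H(B)$. For $J\subseteq H$, put

$$\mathcal N_J=\sum_{h\in J}\Lambda_hL^2=\bigoplus_{E\not\supseteq J}\mathcal H_E.$$

*Step 1: $T_B$ maps $\mathcal N_H$ bijectively onto itself.* Let $h,h'\in H$, possibly equal. By (b), $T_B$ agrees on $\Lambda_h\Lambda_{h'}L^2$ with $T_{B\setminus\{h,h'\}}$. The latter is invertible and commutes with $\Lambda_h$ and $\Lambda_{h'}$ by (a). So $T_B$ maps $\Lambda_h\Lambda_{h'}L^2$ bijectively onto itself. It follows that $T_B\mathcal N_J=\mathcal N_J$.

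For injectivity, add the elements of $H$ one at a time. Suppose $T_B$ is injective on $\mathcal N_J$, and $T_B(x+y)=0$ with $x\in\mathcal N_J$ and $y\in\Lambda_hL^2$. Then $T_Bx$ lies in

$$\mathcal N_J\cap\Lambda_hL^2=\sum_{h'\in J}\Lambda_h\Lambda_{h'}L^2,$$

which $T_B$ maps onto itself. Injectivity on $\mathcal N_J$ puts $x$ in this intersection. Thus $x+y\in\Lambda_hL^2$, where $T_B$ is injective, so $x+y=0$.

*Step 2: $T_B$ is bijective on the quotient by $\mathcal N_H$.* Let $\Pi=\prod_{h\in H}(1-\Lambda_h)$, the projection onto $\mathcal N_H^\perp$. We must show that $\Pi T_B\Pi$ is invertible on $\Pi L^2$.

For $E\supseteq H$ we have $\mathrm{an}_B(E)=B$. Let $I$ be the union of the known districts of $B$. If $I=\emptyset$, then $T_B\Pi=\Pi$ and we are done. Otherwise $T_B\Pi=\mathsf MT'\Pi$, where $T'=T_{B\setminus I}$ and $\mathsf M$ is multiplication by $1/q_I$.

Factor $\Pi=\Pi_1\Pi_2$ according to $H\cap I$ and $H\setminus I$. By (a), $T'$ commutes with $\Pi_1$. The function $q_I$ is free of $w_{H\setminus I}$, so $\mathsf M$ commutes with $\Pi_2$. Therefore

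$$\Pi T_B\Pi=(\Pi\mathsf M\Pi)(\Pi T'\Pi).$$

On $\Pi L^2$, the first factor is self-adjoint and bounded below by a positive constant, so it is invertible. The invertible operator $T'$ maps each $\Lambda_hL^2$, $h\in H$, onto itself. This follows from (a) when $h\in I$, and from Step 1 for $B\setminus I$ otherwise. Hence $T'\mathcal N_H=\mathcal N_H$, and the second factor is invertible too.

Steps 1 and 2 show that $T_B$ is bijective. Its inverse is bounded by the open mapping theorem. Take $B=W$. ∎

### B.3 Perturbations that preserve the observed law

A *factor at $j$* is a bounded measurable function $g_j(v_j,v_{\mathrm{pa}(j)},U_j)$, where $U_j$ belongs to $\mathfrak m_0$. It is *centered* if $\Lambda_jg_j\equiv0$. Identities in this subsection hold pointwise.

**Lemma 11 (Centering).** *Let $g_j$, $j\in B$, be factors. Then $\prod_{h\in H(B)}(1-\Lambda_h)\prod_{j\in B}g_j$ is a finite sum of products $\prod_{j\in B}g_j'$ of centered factors. If $B\subseteq W$ and the $g_j$ depend only on $w$, so do the $g_j'$.*

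*Proof.* For $h\in H(B)$, the coordinate $v_h$ occurs only in $g_h$. The operator therefore replaces each such $g_h$ by the centered factor $(1-\Lambda_h)g_h$.

For every other $j\in B$, choose a set $A_j$ with $0<\lambda_j(A_j)<1$ and put $\chi_j(v_j)=\mathbb 1\{v_j\in A_j\}-\lambda_j(A_j)$. This function has mean zero and a bounded reciprocal. Write

$$g_j=(1-\Lambda_j)g_j+(\chi_j\,\Lambda_jg_j)\cdot\chi_j^{-1}$$

and expand the product. Each resulting term has a centered factor at every vertex, multiplied by some of the $\chi_j^{-1}$. Absorb each $\chi_j^{-1}$ into the factor at a child of $j$ in $B$. Multiplying a factor by a function of a parent keeps it centered. ∎

A *block* $\gamma$ consists of a connected set $C_\gamma\subseteq V$, centered factors $g_{\gamma j}$ for $j\in C_\gamma$, and a real amplitude $x_\gamma$.

**Lemma 12 (Realization).** *Given finitely many blocks with sufficiently small amplitudes, there is a positive model whose c-factors are*

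$$Q_B=\sum_\Gamma\Big(\prod_{\gamma\in\Gamma}x_\gamma\Big)\,\mathbb E\Big[\prod_{\gamma\in\Gamma}\prod_{j\in C_\gamma}g_{\gamma j}\prod_{j\in B\setminus\bigcup_{\gamma\in\Gamma}C_\gamma}k_j\Big].\tag{7}$$

*The sum is over families $\Gamma$ of blocks whose sets are pairwise disjoint and contained in $B$. The same formula holds for $q_B^a$, with every factor evaluated at $a$. The conditional densities converge uniformly to those of $\mathfrak m_0$ as the amplitudes tend to zero.*

*Proof.* For each block, choose a spanning tree of bidirected edges in $C_\gamma$. Put a new independent uniform sign on each tree edge. Let $\xi_{\gamma j}$ be the product of the signs on the tree edges at $j$, the empty product being one.

For $J\subseteq C_\gamma$, the mean of $\prod_{j\in J}\xi_{\gamma j}$ is one if $J=\emptyset$ or $J=C_\gamma$. Otherwise some tree edge has exactly one endpoint in $J$, and the mean is zero.

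Choose $y_{\gamma j}$ with $|y_{\gamma j}|=|x_\gamma|^{1/|C_\gamma|}$ and $\prod_jy_{\gamma j}=x_\gamma$. Replace $k_j$ by

$$k_j+\sum_{\gamma:\,j\in C_\gamma}y_{\gamma j}\,\xi_{\gamma j}\,g_{\gamma j}.$$

This integrates to one, and it is bounded away from zero for small amplitudes. Each new hidden variable is shared only along a bidirected edge. Expand the product over $j\in B$ and average over the signs. A term survives only if each block is used at all of its vertices or at none, which gives (7). ∎

**Lemma 13 (Compatible perturbation).** *Let $F\subseteq W$ be nonempty, with districts $C_1,\dots,C_r$, none of them known under $a$. For $j\in F$, let $\eta_j$ be a centered factor depending only on $w$. For every $\varepsilon>0$ there are models $\mathfrak m_t\in\mathfrak M_\varepsilon$, for $t$ near zero in $\mathbb R^r$, in which every $q_{F'}^{a'}$ is a polynomial in $t$ with bounded coefficients. Its coefficient of $t_1\cdots t_r$ is*

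1. *zero if $F'\not\supseteq F$;*
2. *zero if $F'=F$ and $a'$ differs from $a$ on an edge into $F$;*
3. *$\prod_{j\in F}\eta_j$ if $F'=F$ and $a'$ agrees with $a$ on all edges into $F$.*

*Proof.* Start with one *seed* block on each $C_i$, with amplitude $t_i$ and factors

$$\tilde\eta_j=\eta_j\prod_{s\in\mathrm{pa}(j)\cap S}\mathbb 1\{v_s=a_{sj}\}.$$

We add further blocks to restore the observed law, maintaining the following property.

(∗) Every block has amplitude $t^J=\prod_{i\in J}t_i$ for some nonempty $J$, and its set contains $\bigcup_{i\in J}C_i$.

Under (∗), blocks with disjoint sets have disjoint $J$. Hence (7) is a polynomial in $t$ with squarefree monomials, and $t^J$ can occur in the c-factor of $B$ only if $B\supseteq\bigcup_{i\in J}C_i$.

*Restoring the observed law.* Process the intrinsic sets of $\mathcal G$ in order of increasing size. On reaching $C$, let $Q^t$ denote the c-factors for the current list of blocks, and write

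$$Q_C^t-Q_C^0=\sum_{J\ne\emptyset}t^J\Delta_J.$$

By (7), each $\Delta_J$ is a finite sum of terms $\mathbb E\prod_{j\in C}g_j$, with factors that need not be centered.

Let $h\in H(C)$. The districts of $C\setminus h$ are smaller intrinsic sets, so by induction their c-factors have been restored. By (1),

$$\Lambda_hQ_C^t=Q_{C\setminus h}^t=Q_{C\setminus h}^0=\Lambda_hQ_C^0$$

for all small $t$. Thus $\Lambda_h\Delta_J=0$, and $\Delta_J=\prod_{h\in H(C)}(1-\Lambda_h)\Delta_J$. Lemma 11 now expresses $-\Delta_J$ as a finite sum of terms $\mathbb E\prod_{j\in C}g_j'$ with centered factors.

If $\Delta_J\equiv0$, add nothing. Otherwise add one block on $C$ for each of these terms, with amplitude $t^J$. Property (∗) persists, because $\Delta_J\not\equiv0$ implies $C\supseteq\bigcup_{i\in J}C_i$.

In formula (7) for $Q_C$, a new block can only occur alone. The additions therefore give $Q_C^t=Q_C^0$ exactly. They affect only the c-factors of supersets of $C$, so earlier steps are not disturbed.

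At the end, the c-factors of all districts of $V$ are restored. Hence $Q_V^t=p_0$, and Lemma 12 gives $\mathfrak m_t\in\mathfrak M_\varepsilon$ for small $t$.

*The coefficient of $t_1\cdots t_r$.* Claim 1 follows from (∗). For the other claims, we check that the seeds are the only blocks inside $F$.

Such a block has a connected set containing some $C_i$, so its set equals $C_i$. Blocks could have been added on $C_i$ only if $C_i$ is intrinsic. In that case, since $C_i$ is not known, $a$ gives different values to two edges from the same $s$ into $C_i$. Then $\prod_{j\in C_i}\tilde\eta_j$ vanishes identically as a function of $v$. The seed leaves $Q_{C_i}$ unchanged, so nothing was added.

By (7), the coefficient in $q_F^{a'}$ is therefore $\prod_{j\in F}\tilde\eta_j$ with each factor evaluated at $a'$. This gives claims 2 and 3. ∎

### B.4 Theorem 5

Part (i) is the case $m=1$ of part (ii). Apply (3) to each $\phi_i$, and collect terms according to the core $F$ and the restriction $a_F$ of the assignment to the edges into $F$. In every compatible model,

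$$\Phi(\mathfrak m)=\sum_i\alpha_\emptyset^i+\sum_{(F,a_F)}\int\beta_{F,a_F}\,q_F^{a}.\tag{8}$$

Here $\beta_{F,a_F}$ is the sum of $\alpha_E^i$ over the pairs $(i,E)$ such that $E$ is unsafe under $a_i$, its core is $F$, and $a_i$ restricts to $a_F$. The ANOVA components of these functions are the group sums in (4). So (4) holds exactly when every $\beta_{F,a_F}$ is zero. In that case $\Phi=\sum_i\alpha_\emptyset^i$ is identified.

Conversely, suppose that $\Phi$ is constant on $\mathfrak M_\varepsilon$ and that (4) fails. Choose a nonzero $\beta=\beta_{F,a_F}$ with $|F|$ maximal.

By Definition 3, $F$ is nonempty and none of its districts is known under $a$. Every $E$ contributing to $\beta$ satisfies $H(F)\subseteq E\subseteq\bar F$. The first inclusion holds because $F=\mathrm{an}_F(E)$, and the second because $E$ is unsafe. Thus $\beta$ depends only on $w_{\bar F}$, and $\Pi\beta=\beta$ for $\Pi=\prod_{h\in H(F)}(1-\Lambda_h)$.

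Insert the models of Lemma 13 into (8). The result is a polynomial in $t$ that is constant near zero, so its coefficient of $t_1\cdots t_r$ vanishes. Terms with core strictly containing $F$ are zero by maximality. Lemma 13 therefore gives

$$\int\beta\prod_{j\in F}\eta_j=0\tag{9}$$

for all centered factors $\eta_j$ depending only on $w$.

Let $u=\prod_{i\in\bar F}u_i(w_i)$ with each $u_i$ bounded. Attach each $u_i$ with $i\notin F$ to a child of $i$ in $F$. This writes $u$ as a product of factors at the vertices of $F$. By Lemma 11, $\Pi u$ is a finite sum of products of the kind in (9). Hence $\int\beta u=\int\beta\,\Pi u=0$.

Such products $u$ span a dense subspace of the square-integrable functions of $w_{\bar F}$. So $\beta=0$, a contradiction. This proves (iii), and with it the necessity of (4). ∎

### B.5 Theorem 6

By (P), the density of $Z$ is bounded away from zero and infinity. Theorem 4, applied for $s=0$ and $s=1$, then shows that $T$ is bounded with bounded inverse.

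Apply Theorem 5(ii) to $\psi(1,\cdot)$ under $a^1$ and $-\psi(0,\cdot)$ under $a^0$. Condition (4) becomes the definition of $\mathcal K$ for nonempty $E$. The identified value is $\alpha_\emptyset^1-\alpha_\emptyset^0$, and requiring it to vanish gives the condition for $E=\emptyset$. So the fair class is $T\mathcal K=\ker\mathsf C$.

Since $R(\psi)=R(\psi_0)+\|\psi-\psi_0\|_{P_0}^2$, the minimizer is the orthogonal projection of $\psi_0$ onto this kernel. The operator $\mathsf C$ is bounded and maps onto $\mathcal K^\perp$, so $\mathsf C\mathsf C^*$ is invertible there. The projection is $\mathrm{Id}-\mathsf C^*(\mathsf C\mathsf C^*)^{-1}\mathsf C$, which gives (5). ∎

### B.6 Theorem 9

By Theorem 6, $\Theta_{\mathfrak m}(T\alpha)=0$. Both counterfactual densities are at most $K^{|W|}$. The Cauchy–Schwarz inequality gives

$$|\Theta_{\mathfrak m}(T_n\alpha)|\le K^{|W|}\sum_{s,E}\int|\alpha_E^s|\,\big|1/\omega_{n,E}^s-1/\omega_E^s\big|\le K^{|W|}\|\alpha\|\delta_n.$$

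For $\alpha\in\mathcal K_n$, both $T\alpha$ and $T_n\alpha$ are bounded by $Cb_n$, and $\|\alpha\|\le b_n$. Conditionally on the first sample, Hoeffding's inequality and a union bound show that, with probability at least $1-\tau$,

$$R(\psi_n^*)\le\min_{\alpha\in\mathcal K_n}R(T_n\alpha)+Cb_n^2\sqrt{\log(2|\mathcal K_n|/\tau)/n}.$$

The same Cauchy–Schwarz bound gives

$$|R(T_n\alpha)-R(T\alpha)|\le Cb_n\|T_n\alpha-T\alpha\|_{L^1(P_0)}\le C'b_n^2\delta_n.$$

Finally, $R(T\alpha)=R(\psi_0^*)+\|T\alpha-\psi_0^*\|_{P_0}^2$, because $\psi_0^*$ is the projection of $\psi_0$ onto $T\mathcal K$. ∎

### B.7 Theorem 10

Work in $L^2(P_{0,Z})$, and let $D_{\mathfrak m}$ represent the bounded linear functional $\Theta_{\mathfrak m}$. By Theorem 5, a predictor with zero effect throughout $\mathfrak M_\varepsilon$ is certifiably fair. The fair class is therefore the orthogonal complement of $\{D_{\mathfrak m}:\mathfrak m\in\mathfrak M_\varepsilon\}$. Hence $e=\psi_0-\psi_0^*$ lies in the closed span of these gradients.

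Let $D$ be a finite linear combination of them. All compatible models give the data the same law, so $\langle D,\hat\psi_n\rangle=o_P(1)$. Also $\langle D,\psi_0\rangle=\langle D,e\rangle$. Thus

$$\|\psi_0-\hat\psi_n\|^2\ge2\langle D,\psi_0-\hat\psi_n\rangle-\|D\|^2=\|e\|^2-\|e-D\|^2-o_P(1).$$

The term $\|e-D\|$ can be made arbitrarily small. Adding $R(\psi_0)$ to both sides completes the proof. ∎
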